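# Secure Sequential Source-Channel Coding over Quantum Channels: Beyond the Concave-Envelope Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghourchian, Oechtering and Skoglund [1] bounded the distortion of sequential encoding over a classical wiretap channel in terms of a cumulative rate distribution function (CRDF) and a cumulative leakage function (CLF). We show how far their outer bound can be beaten when the channel and the encoder's memory are quantum.

For the qubit erasure channel with erasure probability below $1/2$, we find the least distortion for every CRDF and CLF. For the qubit dephasing channel with flip probability $p$, suppose that half of the uses precede the source and the rest accompany it at a constant rate. Without a leakage constraint, the optimal rate per later use is exactly $2-h(2p(1-p))$, where $h$ is the binary entropy. It is attained by sending halves of Bell pairs uncoded, and first turning the early uses into perfect entanglement is strictly worse. We also solve this case for every linear CLF.

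Finally, given a continuous, strictly increasing CRDF (normalized by capacity) and a continuous CLF, we construct channels with zero secrecy and quantum capacity on which sequential encoding comes arbitrarily close to block encoding. For these channels the formula of [1] can give Hamming distortion near $1$ when the true value is near $0$.

## 1 Introduction

An independent and identically distributed (IID) source arrives in $k$ sub-blocks and is sent over a wiretap channel. A CRDF $G$ fixes how many channel uses have elapsed at each time, and a CLF $L$ limits what the eavesdropper has learned by then. The decoder waits until the end. This model was introduced for a noiseless link in [2] and for discrete memoryless wiretap channels in [1]. Both works express the distortion through the concave envelope of an effective rate function. The envelope comes from the inequality
$$\sum_{i>j}R_i\le C\,\big(G(1)-G(j/k)\big),\tag{1}$$
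where $R_i$ is the rate spent on sub-block $i$ and $C$ is the capacity. It says that a channel use cannot serve source symbols that arrive after it. Storing secret keys, as in [3], [4], moves secrecy forward in time but does not affect (1).

A quantum channel can evade (1). Bennett and Wiesner [5] observed that half of a Bell pair can be sent before the message is known. For noisy channels, the standard approach is to generate perfect Bell pairs (ebits) and then use a code with limited entanglement assistance [6]. For the dephasing channel, the trade-off between bits, qubits and ebits has a single-letter description [7], [8]. One might expect that description to settle the sequential problem. We prove that it does not.

Dense coding with noise on both halves of the pair was studied in [9], [10], and the rate $2-h(2p(1-p))$ is known from those works. They fix the shared state or restrict the encoder to Pauli operations. Assistance by a given noisy state was studied in [11], and [12] showed that a state can raise a capacity without being one-way distillable. Our last construction adapts the retro-correctable channels of [13] and their pairing with an erasure channel in [14].

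Our main contribution is an outer bound that holds for all input states and all encodings. It follows a conditional coherent information through the transmission, one use at a time. For dephasing, it needs Mrs. Gerber's lemma [15] with quantum side information. The version with two quantum side systems is false [16], but the version with one follows quickly from Frenkel's integral formula [17], [18]. The outer bound is tight for the erasure channel and in two cases for the dephasing channel. The dephasing channel with arbitrary $G$ and $L$ remains open.

Section 2 defines the problem and Section 3 states the results. Section 4 collects the tools, Section 5 contains the proofs, and Section 6 concludes.

*Notations:* Logarithms are in base $2$. We write $H$, $I$ and $S(\cdot\|\cdot)$ for quantum entropy, mutual information and relative entropy. The binary entropy is $h$, and $p*z=p(1-z)+z(1-p)$. The Pauli matrices are $\sigma_X$ and $\sigma_Z$, the positive part of a Hermitian operator is $(\cdot)_+$, and $B^t=B_1\cdots B_t$.

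## 2 Problem Statement and New Definitions

The source is IID on a finite alphabet. The reconstruction alphabet is finite, and the distortion measure is finite and non-negative. The distortion-rate function $D(\cdot)$ is therefore continuous, convex and non-increasing. A channel is an isometry from $A$ to $BE$. The decoder receives $B$ and the eavesdropper receives $E$. There is no feedback, shared key or prior entanglement.

**Definition 1 (CRDF and CLF).** Both $G$ and $L$ are non-decreasing, right-continuous functions from $[0,1]$ to $[0,\infty)$, and $L(0)=0$. We call $G(0)$ the *head start*. For a given $k$, let
$$r_0=G(0),\qquad r_i=G(i/k)-G((i-1)/k),\quad 1\le i\le k.$$

In [1] the head start is zero. Remark 1 shows that the positive head start in our main example is a limit of CRDFs without one.

**Definition 2 (Sequential code).** Let $N=nk$ and $m_i=\lfloor NG(i/k)\rfloor$. Encoder $0$ prepares a state of $A^{m_0}$ and a finite-dimensional quantum memory. For $i\ge1$, encoder $i$ applies to the memory an operation that depends on $X^{in}$. It produces $A_{m_{i-1}+1},\dots,A_{m_i}$ and a new memory. The decoder measures $B^{m_k}$ to obtain $\hat X^N$.

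**Definition 3 (Least distortion).** Let $D_k(G,L)$ be the infimum of $\limsup_n\mathbb E\,d(X^N,\hat X^N)$, where $d$ is the average per-letter distortion, over code sequences with
$$\limsup_{n\to\infty}\frac1N I(X^{in};E^{m_i})\le L(i/k),\qquad 1\le i\le k.\tag{2}$$
Let $D^*(G,L)=\sup_kD_k(G,L)$.

The supremum reflects the requirement in [1] that codes exist for every $k$. The constraint (2) is asymptotic, as in the achievability proof of [1].

**Definition 4 (Distortion of a rate profile).** For $v\in[0,\infty)^k$, put $F_j=v_1+\dots+v_j$ and
$$\Delta(v)=\min\Big\{\frac1k\sum_{i=1}^kD(kR_i):\ R_i\ge0,\ \ \sum_{i>j}R_i\le\sum_{i>j}v_i\ \text{ for }0\le j<k\Big\}.$$

This is the finite-$k$ form of the concave-envelope integral in [1], [2]. By Jensen's inequality, $\Delta(v)\ge D(F_k)$.

## 3 Main Results

Theorems 1–3 concern the following two qubit channels. In each case $C$ is the classical capacity, and $Q$ is both the quantum capacity and the secrecy capacity [19].

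* The *erasure channel*, with $0<\varepsilon<1/2$, gives the qubit to the decoder with probability $1-\varepsilon$ and to the eavesdropper otherwise. The other party receives an erasure flag. Here $C=1-\varepsilon$ and $Q=1-2\varepsilon$.
* The *dephasing channel*, with $0<p<1/2$, maps $|\psi\rangle$ to $\sqrt{1-p}\,|\psi\rangle|0\rangle+\sqrt p\,\sigma_Z|\psi\rangle|1\rangle$. Here $C=1$ and $Q=1-h(p)$.

For dephasing, let $\delta=2h(p)-h(p*p)>0$, and define an increasing bijection $\Psi:[0,1]\to[0,Q]$ by
$$\Psi(1-h(z))=1-h(p*z),\qquad 0\le z\le 1/2.$$
Define $\theta$ on $[0,1+Q]$ by
$$\theta(v)=\min\{Q(1-v/C),\,1-v/C\}\qquad\text{(erasure)},$$
$$\theta(v)=\begin{cases}\min\{Q,\,1-v\},&v\le1,\\-\Psi^{-1}(v-1),&v\ge1\end{cases}\qquad\text{(dephasing)}.$$
In both cases $\theta$ is continuous, non-increasing and concave, with $\theta(0)=Q$. For dephasing, concavity follows from Lemma 1. The value $\theta(v)$ bounds the entanglement gained in a use that delivers $v$ bits.

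We begin with the outer bound.

**Theorem 1.** *For either channel and all $G$, $L$ and $k$, we have $D_k(G,L)\ge\inf\Delta(v)$. The infimum is over the profiles $v$ for which there exist $J_0,\dots,J_k\ge0$ with $J_0\le Qr_0$ and, for $1\le j\le k$,*
$$v_j\le(1+Q)r_j,\tag{3}$$
$$J_j-J_{j-1}\le r_j\,\theta(v_j/r_j),\tag{4}$$
$$F_j+J_j\le Q\,G(j/k)+L(j/k).\tag{5}$$
*The right-hand side of (4) is taken to be $0$ when $r_j=0$.*

*Proof:* See Section 5.1.

The inner bound divides the uses of each sub-block among five modes. The entries below are per channel use, and the last two modes are used only for dephasing.

| Amount | Mode | Rate | Ebits gained | Leakage |
|---|---|---|---|---|
| $g_i$ | generate ebits | $0$ | $Q$ | $0$ |
| $b_i$ | dense coding on an ebit | $1+Q$ | $-1$ | $0$ |
| $c_i$ | send a basis state | $C$ | $0$ | $C-Q$ |
| $f_i$ | send half of a Bell pair uncoded | $0$ | $0$ | $0$ |
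| $s_i$ | dense coding on the other half | $2Q+\delta$ | $0$ | $\delta$ |

**Theorem 2.** *For $0\le i\le k$, let $g_i,b_i,c_i,f_i,s_i\ge0$ have sum at most $r_i$, with $b_0=c_0=s_0=0$. For the erasure channel, let all $f_i$ and $s_i$ be zero. Suppose that, for every $j$,*
$$\sum_{i\le j}(Qg_i-b_i)\ge0,\qquad\sum_{i\le j}(f_i-s_i)\ge0,\qquad\sum_{i\le j}\big((C-Q)c_i+\delta s_i\big)\le L(j/k).\tag{6}$$
*Then $D_k(G,L)\le\Delta(v)$, where $v_i=(1+Q)b_i+Cc_i+(2Q+\delta)s_i$.*

*Proof:* See Section 5.2.

The next two corollaries give cases in which the bounds meet.

**Corollary 1.** *Theorem 1 holds with equality for the erasure channel, for all $G$, $L$ and $k$. It holds with equality for the dephasing channel when $L\equiv0$.*

*Proof:* Let $(v,J)$ satisfy the conditions of Theorem 1. Put $v_0=F_0=0$ and $f_i=s_i=0$. Given $c_i$, set
$$b_i=\frac{v_i-Cc_i}{1+Q},\qquad g_i=r_i-b_i-c_i,\qquad\Lambda_j=(C-Q)\sum_{i\le j}c_i.$$
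This allocation has profile $v$ and satisfies
$$\sum_{i\le j}(Qg_i-b_i)=QG(j/k)+\Lambda_j-F_j.\tag{7}$$
If $L\equiv0$, take $c_i=0$. Then $g_i\ge0$ by (3), and (7) is non-negative by (5).

For the erasure channel, $1+Q=2C$. Thus $b_i,g_i\ge0$ whenever
$$0\le c_i\le\bar c_i:=\min\{v_i/C,\ 2r_i-v_i/C\}.$$
Choose the $c_i$ through $\Lambda_0=0$ and $\Lambda_j=\min\{L(j/k),\Lambda_{j-1}+\varepsilon\bar c_j\}$. Since $L$ is non-decreasing, $0\le c_j\le\bar c_j$.

The definition of $\theta$ gives $v_j+r_j\theta(v_j/r_j)-Qr_j=\varepsilon\bar c_j$. By (4) and (5), the sequence $F_j+J_j-QG(j/k)$ starts at or below $0$, grows by at most $\varepsilon\bar c_j$ at step $j$, and never exceeds $L(j/k)$. By induction it is at most $\Lambda_j$. Hence (7) is at least $J_j\ge0$, and Theorem 2 applies. ∎

**Corollary 2.** *Consider the dephasing channel. Let $G(0)=r>0$ and $G(1)=2r$, and suppose that $G(\alpha)\le r(1+\alpha)$ and $L(\alpha)\ge\alpha L(1)$ for all $\alpha$. Then $D_k(G,L)=D(R^*)$ for every $k$, where*
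$$R^*=\min\big\{\,r\,(2-h(p*p)),\ \ 2r\,(1-h(p))+L(1)\,\big\}.$$

*Proof:* For the converse, (5) gives $F_k\le2rQ+L(1)$. Summing (4) and using concavity gives
$$0\le J_k\le rQ+r\,\theta(F_k/r).$$
Hence $F_k/r\le1+\Psi(Q)=2-h(p*p)$, and so $\Delta(v)\ge D(F_k)\ge D(R^*)$.

For achievability, let $\lambda=\min\{1,L(1)/(r\delta)\}$, so that $R^*=r(2Q+\lambda\delta)$. Take $f_0=\lambda r$ and $g_0=(1-\lambda)r$. For $i\ge1$, take
$$s_i=\lambda r_i,\qquad b_i=(1-\lambda)r_i\frac{2Q}{1+Q},\qquad g_i=(1-\lambda)r_i\frac{1-Q}{1+Q}.$$
All other amounts are zero. For $i\ge1$ we have $Qg_i-b_i=-(1-\lambda)Qr_i$, so the first two conditions in (6) hold. The third holds because $\lambda\delta\,(G(j/k)-r)\le(j/k)L(1)$. Finally, $v_i=R^*r_i/r$ and $\sum_{i>j}r_i\ge r(1-j/k)$. Thus $R_i=R^*/k$ is feasible in Definition 4. ∎

**Remark 1.** In Corollary 2, let $G_\tau$ equal $0$ on $[0,\tau)$ and $G$ on $[\tau,1]$. This is a CRDF in the sense of [1], and $D^*(G_\tau,L)\to D(R^*)$ as $\tau\to0$. Delaying the early uses gives the upper bound. For the lower bound, put $j=\lceil\tau k\rceil$, $V=F_k-F_j$ and $r'=G(1)-G(j/k)$. The conditions of Theorem 1 give
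$$0\le QG(j/k)+r'\theta(V/r'),\qquad V\le2rQ+L(1).$$
Also $\Delta(v)\ge(1-j/k)\,D\big(V/(1-j/k)\big)$. Let $k\to\infty$ and then $\tau\to0$, so that $G(j/k)$ and $r'$ both tend to $r$.

When $L(1)\ge r\delta$, the optimal code above applies no error correction during the head start. The next theorem shows that turning the head start into ebits loses rate.

**Theorem 3.** *Consider the dephasing channel with $G(1)=2G(0)=2r>0$. Replace the first $m_0$ uses by $\lfloor Qm_0\rfloor$ perfect ebits and an unlimited secret key. There is a $\gamma>0$, depending only on $p$, such that every code sequence has asymptotic distortion at least*
$$D\big(r\,(2-h(p*p)-\gamma)\big).$$
*This holds even without a leakage constraint and with the whole source known in advance.*

*Proof:* See Section 5.3.

For $p=0.1$, inequality (1) would allow $1$ bit per later use. The trade-off formula of [7], [8] gives about $1.29$ bits, and the optimum is $2-h(0.18)\approx1.32$ bits.

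Our last result shows that the gap can be as large as possible. A channel is *antidegradable* if the decoder's output can be simulated from the eavesdropper's. Such a channel has zero secrecy capacity and zero quantum capacity, so it generates neither keys nor ebits at a positive rate.

**Theorem 4.** *Fix a source and a distortion measure. Let $G$ be continuous and strictly increasing with $G(0)=0$, let $L$ be continuous, and put $R=\min\{G(1),L(1)\}$. Every antidegradable channel with classical capacity $C>0$ satisfies $D^*(G/C,L)\ge D(R)$. For every $\eta>0$, some finite-dimensional antidegradable channel with $C>0$ satisfies*
$$D^*(G/C,L)\le D(R)+\eta.$$

*Proof:* See Section 5.4.

The outer bound of [1] depends on the channel only through its capacity and its secrecy capacity. Theorem 4 shows that, at zero secrecy capacity and with the CRDF normalized by $C$, the best such bound valid for all quantum channels is the block coding bound $D(R)$.

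For example, take a uniform source on $2^a$ letters, $a\ge2$, with Hamming distortion. Let $L=G$, where $G$ is linear on $[0,1/a]$, has slope $1$ afterwards, and has $G(1)=a$. The formula of [1, Theorem 1] for the CRDF $G/C$ evaluates to $\int_0^1D(G'(\alpha))\,d\alpha$. By Fano's inequality this is at least $(1-1/a)(1-2/a)$. The true distortion is at most $\eta$.

## 4 Useful Definitions and Lemmas

We use data processing, strong subadditivity, weak monotonicity ($H(A|B)+H(A|E)\ge0$), Uhlmann's theorem and the Alicki–Fannes inequality [19]. A channel is *degradable* if the eavesdropper's output can be simulated from the decoder's. The following three results are known.

**Theorem 5** ([19]–[21]). *Both channels of Section 3 are degradable, and the maximum of $H(B)-H(E)$ over input states is $Q$. Ebits can be generated at every rate below $Q$, with vanishing trace-distance error and no additional communication.*

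**Theorem 6** ([17], in the form given in [18]). *For finite-dimensional states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\omega$,*
$$(\ln2)\,S(\rho\|\omega)=\int_1^\infty\Big(\frac{\operatorname{tr}(\rho-t\omega)_+}{t}+\frac{\operatorname{tr}(\omega-t\rho)_+}{t^2}\Big)dt.$$

**Theorem 7.** *Let $\chi$ denote the Holevo capacity.*

*(a) The classical capacity of $\mathcal N$ is $\sup_l\chi(\mathcal N^{\otimes l})/l$ [19].*

*(b) If $\mathcal T$ is entanglement breaking, in particular if its output is classical, then $\chi(\mathcal N\otimes\mathcal T)=\chi(\mathcal N)+\chi(\mathcal T)$ [22].*

*(c) In prime dimension $q$ there are $q+1$ orthonormal bases such that, for every state, the entropy of the measurement outcome averaged over the bases is at least $\log\frac{q+1}2$ (see [23]).*

The first lemma is the form of Mrs. Gerber's lemma that we need.

**Lemma 1.** *The function $\Psi$ is strictly concave, with $\Psi(0)=0$ and slope less than $1$. Let $\rho$ be a state of a qubit $A$ and a finite-dimensional system $M$. With $\sigma_Z$ acting on $A$, put*
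$$\rho_z=(1-z)\rho+z\,\sigma_Z\rho\,\sigma_Z,\qquad\phi(z)=H(\rho_{1/2})-H(\rho_z).$$
*Then $\phi(0)\in[0,1]$ and $\phi(p)\le\Psi(\phi(0))$. If equality holds, there is a constant $\beta\in[0,1/2]$ with $\phi(z)=1-h(z*\beta)$ for all $z$.*

*Proof:* At the point $1-h(z)$, with $y=1-2z$, the derivative of $\Psi$ is
$$(1-2p)\,\frac{\operatorname{artanh}((1-2p)y)}{\operatorname{artanh}y}.$$
This is a ratio of power series with positive coefficients. The coefficient ratios $(1-2p)^{2l+2}$ are below $1$ and strictly decreasing in $l$. The derivative is therefore below $1$ and strictly decreasing in $y$, which proves the first claim.

Write $\omega=\rho_{1/2}$ and $\Omega=\rho-\omega$. Then $\rho_z=\omega+(1-2z)\Omega$ and $-\omega\le\Omega\le\omega$. The function $t\mapsto\operatorname{tr}(\Omega-t\omega)_+$ is convex, equals $-t$ for $t\le-1$, and vanishes for $t\ge1$. It therefore equals $\mathbb E(\xi-t)_+$ for a random variable $\xi\in[-1,1]$ with mean zero. By scaling and the identity $\operatorname{tr}Y_+=\operatorname{tr}(-Y)_++\operatorname{tr}Y$,
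$$\operatorname{tr}(a\omega+a'\Omega)_+=\mathbb E(a+a'\xi)_+\qquad\text{for all real }a,a'.\tag{8}$$
Conjugation by $\sigma_Z$ fixes $\omega$ and negates $\Omega$, so $\xi$ is symmetric.

Since $\omega$ is the pinching of $\rho_z$, we have $\phi(z)=S(\rho_z\|\omega)$. Insert (8) into Theorem 6 and use
$$\int_1^\infty\Big(\frac{(w-t)_+}t+\frac{(1-tw)_+}{t^2}\Big)dt=w\ln w-w+1,\qquad w\ge0.$$
With $\beta=(1-|\xi|)/2$ and $y=1-2z$, this gives
$$\phi(z)=\mathbb E\big[(1+y\xi)\log(1+y\xi)\big]=\mathbb E\big[1-h(z*\beta)\big].$$
Thus $\phi(0)=\mathbb E[1-h(\beta)]$ and $\phi(p)=\mathbb E\,\Psi(1-h(\beta))$. Jensen's inequality and its equality condition complete the proof. ∎

The second lemma controls one channel use.

**Lemma 2.** *Let $X$ be classical, let $XA^m$ be in any state, and send each $A_t$ through the erasure channel, or each through the dephasing channel. Put*
$$\mathsf F_t=I(X;B^t),\qquad\mathsf J_t=H(B^t|X)-H(E^t|X).$$
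*The increments $v=\mathsf F_t-\mathsf F_{t-1}$ and $e=\mathsf J_t-\mathsf J_{t-1}$ satisfy*
$$0\le v\le1+Q,\qquad e\le\theta(v).\tag{9}$$
*Moreover,*
$$\mathsf J_t\ge0,\qquad\mathsf F_t+\mathsf J_t\le tQ+I(X;E^t).\tag{10}$$

*Proof:* By the chain rule,
$$v=H(B_t|B^{t-1})-H(B_t|XB^{t-1})\ge0,\qquad e=H(B_t|XB^{t-1})-H(E_t|XE^{t-1}).$$

*Proof of (9) for erasure.* Let $a=H(A_t|XB^{t-1})\ge-1$ and $a'=H(A_t|XE^{t-1})$. Degrading the earlier outputs gives $a'\ge a$, and weak monotonicity gives $a'\ge-a$. The erasure event is independent of the input and the earlier outputs, so
$$v=C\big(H(A_t|B^{t-1})-a\big)\le C(1-a),$$
$$e=Ca-\varepsilon a'\le Ca-\varepsilon|a|=\min\{Qa,a\}.$$
The first line gives $v\le2C=1+Q$ and $a\le1-v/C$. Substituting in the second gives $e\le\theta(v)$.

*Proof of (9) for dephasing.* First,
$$e\overset{(a)}\le H(B_t|XE^{t-1})-H(E_t|XE^{t-1})\overset{(b)}\le H(B_t)-H(E_t)\le Q.$$
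Here (a) follows by degrading $B^{t-1}$, and (b) follows from $I(XE^{t-1};B_t)\ge I(XE^{t-1};E_t)$.

Now fix $X=x$ and purify the state of $A_tB^{t-1}E^{t-1}$. Let $M$ consist of $B^{t-1}$ and the purifying system. Apply Lemma 1 to the state $\rho$ of $A_tM$, and call the resulting function $\phi_x$. The state of $B_tM$ is $\rho_p$. Purity before and after the $t$-th use gives
$$H(E_t|E^{t-1})_x=H(\rho_p)-H(\rho_0)=\phi_x(0)-\phi_x(p).$$
The qubit is classical in $\rho_{1/2}$, so $H(\rho_{1/2})\ge H(M)_x$. Hence
$$H(B_t|B^{t-1})_x\ge H(B_t|M)_x=H(\rho_p)-H(M)_x\ge-\phi_x(p).$$
Let $u=\mathbb E\phi_X(0)$. Lemma 1 and concavity give $\mathbb E\phi_X(p)\le\Psi(u)$. Since $H(B_t|B^{t-1})\le1$, averaging over $x$ yields
$$v\le1+\Psi(u),\qquad v+e\le1+\Psi(u)-u.\tag{11}$$
In particular, $v\le1+Q$ and $e\le1-v$. If $v\ge1$, put $u_0=\Psi^{-1}(v-1)\le u$. The function $\Psi(u)-u$ is decreasing, so (11) gives $e\le1-v+\Psi(u_0)-u_0=-u_0$. This proves (9).

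*Proof of (10).* Given $X=x$, decompose the state of $A^t$ into pure states labelled by $W$. For a pure input the two output entropies agree. Hence
$$\mathsf J_t=I(W;B^t|X)-I(W;E^t|X),$$
which is non-negative by degradability. Next, $\mathsf F_t+\mathsf J_t-I(X;E^t)=H(B^t)-H(E^t)$. Applying (9) to the average input state, with a constant $X$, bounds this difference by $t\theta(0)=tQ$. ∎

## 5 Proofs

### 5.1 Proof of Theorem 1

Fix a code sequence satisfying (2), and write $X=X^N$. There is no feedback, so Lemma 2 applies to the joint state of the source and all channel inputs. Later encoders do not act on $A^{m_j}$, so its state given $X$ depends only on $X^{jn}$. Therefore
$$\mathsf F_{m_j}=I(X^{jn};B^{m_j}),\qquad I(X;E^{m_j})=I(X^{jn};E^{m_j}),\qquad\mathsf F_{m_0}=0.$$
Define $v_j=(\mathsf F_{m_j}-\mathsf F_{m_{j-1}})/N$ and $J_j=\mathsf J_{m_j}/N$.

**Step 1: The source.** Let $NR_i$ be the mutual information between sub-block $i$ and its reconstruction. By the rate-distortion converse, the expected distortion is at least $\frac1k\sum_iD(kR_i)$. Moreover,
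$$\begin{aligned}N\sum_{i>j}R_i&\overset{(a)}\le I(X_{jn+1}^N;B^{m_k}|X^{jn})\\&=I(X;B^{m_k})-I(X^{jn};B^{m_k})\\&\overset{(b)}\le\mathsf F_{m_k}-\mathsf F_{m_j}=N\sum_{i>j}v_i.\end{aligned}$$
Here (a) uses data processing and the independence of the sub-blocks. For (b), we discard the outputs after time $m_j$ in the subtracted term.

**Step 2: The channel.** Sum (9) over the uses in sub-block $j$ and apply the concavity of $\theta$. This gives (3) and (4) with $(m_j-m_{j-1})/N$ in place of $r_j$. From (10) we obtain $J_j\ge0$, $J_0\le Qr_0$, and
$$F_j+J_j\le QG(j/k)+\frac1NI(X^{jn};E^{m_j}).$$

**Step 3: The limit.** The vectors $(R,v,J)$ are bounded, so they converge along a subsequence of $n$. By (2) and the continuity of $\theta$, the limit satisfies (3)–(5). By Step 1 and the continuity of $D$, the limit superior of the distortion is at least $\Delta(v)$. ∎

### 5.2 Proof of Theorem 2

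Fix a small $\eta>0$. In each sub-block, first run the modes $g$ and $f$ for $(1-\eta)N$ times their amounts. Then run $b$, $c$ and $s$ for $(1-3\eta)N$ times their amounts. Round down, and send a fixed state in the remaining uses. For large $n$ this fits in the sub-block.

*Entanglement.* By Theorem 5, the generation stage of sub-block $i$ yields at least $(1-2\eta)NQg_i$ ebits with vanishing error. By (6), an ebit or a retained Bell half is available whenever it is needed.

The decoder's part of each generation stage commutes with all later encoding operations. By Uhlmann's theorem, the resulting state is within trace distance $o(1)$ of perfect ebits in a product with the eavesdropper's systems. We replace these at most $k+1$ states by the ideal ones. This changes the distortion by $o(1)$ and, by the Alicki–Fannes inequality, each leakage by $o(N)$.

*Channel coding.* In modes $b$ and $s$, the encoder applies $\sigma_X^a\sigma_Z^{a'}$ to its half of the pair and sends it. The decoder measures the pair in the Bell basis, unless it sees an erasure. Each data mode is then a classical memoryless channel.

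* For erasure, mode $b$ is a four-ary erasure channel. For dephasing, it delivers $a$ exactly and flips $a'$ with probability $p$. Its capacity is $1+Q$ in both cases.
* Mode $c$ is a binary erasure channel or a noiseless binary channel, of capacity $C$.
* In mode $s$, a phase flip on either half flips $a'$. Its capacity is $2-h(p*p)=2Q+\delta$.

Deterministic codes therefore carry $\lceil(1-4\eta)Nv_i\rceil$ bits in sub-block $i$ with vanishing maximal error probability.

*Source coding.* Let $R$ attain $\Delta(v)$. Describe sub-block $i$ with $\lfloor(1-4\eta)NR_i\rfloor$ bits and append them to a first-in-first-out queue. The channel codes take bits from the queue, padding when it is empty. The constraints in Definition 4 ensure that the queue is empty at the end. With good rate-distortion codes, the distortion tends to $\frac1k\sum_iD((1-4\eta)kR_i)$.

*Leakage.* Let $\pi$ be the eavesdropper's output for a maximally mixed input. Given $X$, her state in the ideal system is a tensor product over generation stages, single uses and completed uncoded pairs. The factors from generation stages, idle uses, mode $b$ and uncompleted pairs do not depend on $X$.

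A use in mode $c$ has relative entropy $C-Q$ from $\pi$, namely $\varepsilon$ for erasure and $h(p)$ for dephasing. For a completed pair, the four output systems are in a pure state. The eavesdropper's entropy thus equals the decoder's, which is $h(p*p)$. Both of her marginals equal $\pi$ and have entropy $h(p)$. Her relative entropy from $\pi\otimes\pi$ is therefore $\delta$.

Mutual information is at most the average relative entropy from any fixed state. The last condition in (6) now gives (2), whatever the distribution of the transmitted bits. Letting $\eta\to0$ completes the proof. ∎

### 5.3 Proof of Theorem 3

For $u=h(\mu)$, let $\kappa(u)$ be the eavesdropper's output entropy when the input has diagonal $(\mu,1-\mu)$. Her output depends only on this diagonal, so $\kappa$ is well defined and continuous. Let $\check\kappa$ be its lower convex envelope on $[0,1]$. This envelope is non-negative and vanishes at $0$, so it is non-decreasing.

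**Step 1: A bound on the rate.** This step follows the argument for Hadamard channels in [7]. Relabel the remaining uses $1,\dots,m$, where $m=m_k-m_0\ge m_0$. Let $T$ be the decoder's halves of the ebits and $K$ the key. The pair $TK$ is independent of $X=X^N$.

For each value of $(X,K)$, decompose the state of $A^mT$ into pure states. Let $W$ consist of $X$, $K$ and the label of the pure state, and put
$$u=H(A^m|W)/m=H(T|W)/m\le Q.$$
Given $W$, the state of $B^mE^mT$ is pure. Hence
$$I(X;B^mTK)=I(X;B^m|TK)\le m-H(B^m|TW)=m(1+u)-H(E^m|W).$$

The eavesdropper's output can be produced by measuring each $A_t$ in the computational basis and preparing a state that depends on the outcome $Y_t$. Therefore
$$H(E^m|W)\ge\sum_tH(E_t|Y^{t-1}W)\ge m\,\check\kappa\big(H(Y^m|W)/m\big)\ge m\,\check\kappa(u).$$
These inequalities use, in order, data processing, Jensen's inequality, and $H(Y^m|W)\ge H(A^m|W)$. We conclude that
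$$I(X;B^mTK)\le m\Big(1+\max_{0\le u\le Q}\big(u-\check\kappa(u)\big)\Big).\tag{12}$$

**Step 2: The strict gap.** Apply Lemma 1, with $M$ trivial, to a pure qubit state with diagonal $(\mu,1-\mu)$. Then $\phi(0)=h(\mu)=u$ and $\phi(p)=u-\kappa(u)$. Thus $\kappa(u)\ge u-\Psi(u)$.

Suppose that equality held for some $0<u<1$. Lemma 1 would give a constant $\beta\in(0,1/2)$ with
$$H(\rho_z)=h(z*\beta)-h(\beta)=O(z)\qquad\text{as }z\to0.$$
However, $\det\rho_z=4z(1-z)\mu(1-\mu)$. The smaller eigenvalue of $\rho_z$ is thus of order $z$, and $H(\rho_z)/z\to\infty$. This contradiction shows that $\kappa(u)>u-\Psi(u)$ on $(0,1)$.

The value $\check\kappa(u)$ is either $\kappa(u)$ or a proper convex combination of values of $\kappa$ at two distinct points with mean $u$. Since $u-\Psi(u)$ is strictly convex, both cases give
$$u-\check\kappa(u)<\Psi(u),\qquad0<u<1.$$
The maximum in (12) is attained, and the value at $u=0$ is $0<\Psi(Q)$. The maximum therefore equals $\Psi(Q)-\gamma$ for some $\gamma>0$. Since $m/N\to r$ and $1+\Psi(Q)=2-h(p*p)$, the rate-distortion converse completes the proof. ∎

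### 5.4 Proof of Theorem 4

*Lower bound.* With the CRDF $G/C$, Theorem 7(a) gives $I(X^N;B^{m_k})\le NG(1)$. Antidegradability gives $I(X^N;B^{m_k})\le I(X^N;E^{m_k})\le NL(1)+o(N)$. The distortion is therefore at least $D(R)$.

*The channel.* Let $R_\tau=\min\{\tau G(\tau),L(\tau)\}$. By continuity, we can choose $\tau\in(0,1)$ with
$$\tau D(R_\tau/\tau)+(1-\tau)D(0)<D(R)+\eta.\tag{13}$$
Choose an integer $l>G(\tau)/(G(1)-G(\tau))$. Then choose a prime $q$ so large that $\frac12\log q\ge\tau(\frac12\log q+l)$.

Let $\mathcal E$ be the $q$-dimensional erasure channel with erasure probability $1/2$. Let $\mathcal T$ take two $q$-dimensional inputs. It measures the first in the computational basis, with outcome $U$. It measures the second in a uniformly random basis $K$ from Theorem 7(c), with outcome $Y$. It outputs $(K,\,U+Y\bmod q)$. Our channel is an isometric extension of
$$\mathcal N=\mathcal E\otimes\mathcal T^{\otimes l}.$$

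The channel $\mathcal E$ treats its two receivers symmetrically, and the environment of $\mathcal T$ holds a copy of its classical output. Hence $\mathcal N$ is antidegradable.

For every input to $\mathcal T$, Theorem 7(c) gives $H(U+Y|K)\ge H(Y|KU)\ge\log\frac{q+1}2$, so $\chi(\mathcal T)<1$. Conditioning on the erasure pattern gives $\chi(\mathcal E^{\otimes t})=\frac t2\log q$. By Theorem 7(a) and (b),
$$\tfrac12\log q\le C\le\tfrac12\log q+l.$$

*The code.* Fix any $k$. Call the first $\lfloor NG(\tau)/C\rfloor$ uses *early* and the others *late*. Every late use lies in a sub-block $i$ with $i/k>\tau$. Its encoder therefore knows the first $\lfloor\tau N\rfloor$ source symbols.

In each early use, send half of a maximally entangled $q$-dimensional pair through $\mathcal E$. By the choice of $l$, for large $n$ each retained half can be assigned its own copy of $\mathcal T$ in a late use. Feed it to the second input of that copy, with a code symbol $U$ in the first. Send fixed states in all other inputs.

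If the early half was not erased, the decoder measures it in the complex conjugate of basis $K$. This reveals $Y$, and hence $U$. Each early use thus provides one use of a classical $q$-ary erasure channel of capacity $\frac12\log q\ge\tau C$, whose input is chosen only at a late time. Every rate below $\tau G(\tau)$ bits per source symbol can be sent reliably.

Describe the first $\lfloor\tau N\rfloor$ source symbols with $\lfloor NR'\rfloor$ bits, where $R'<R_\tau$, and send this description. If $R_\tau=0$, send nothing. Reconstruct the other symbols by the best constant.

The leakage is zero until the first late use. After that it is at most $NR'\le NL(\tau)$, because the channel inputs depend on the source only through the description. Thus (2) holds. As $R'\to R_\tau$, the distortion tends to the left-hand side of (13), which does not depend on $k$. ∎

## 6 Conclusion

With a quantum channel and a quantum memory, early channel uses can serve later source symbols. We found the resulting least distortion for the qubit erasure channel with $\varepsilon<1/2$, for all CRDFs and CLFs. For the dephasing channel, we found it at zero leakage rate and in the equal-split setting of Corollary 2. In that setting, with enough allowed leakage, uncoded entanglement is optimal and perfect ebits give a strictly smaller rate. On suitable antidegradable channels, almost the entire cost of sequential encoding disappears.

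It remains open whether Theorem 1 is tight for the dephasing channel when the head start and the later transmission have different lengths and the leakage is unconstrained.
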